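\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dz}[1]{|\!|\!|#1|\!|\!|}
\newtheorem{thm}{Theorem}[section]

\title{An elementary proof of logarithmic decay\\ for a string damped at a suitable irrational point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a string with fixed ends, damped at one irrational interior point. Under an arithmetic assumption which excludes super-exponentially good rational approximations of that point, Hassine showed that the energy is $O((\ln t)^{-2n})$ for data in the domain of the $n$-th power of the generator. We give a short proof of this theorem in the time domain. By d'Alembert's formula, the round-trip times of the two pieces of the string are approximate periods of the solution. The pigeonhole principle combines them into a very short approximate period, and Taylor's formula then gives the decay. The proof uses no Carleman or high-frequency resolvent estimate, no Fourier analysis and no Tauberian theorem.
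\end{abstract}

\section{Introduction}
Decay rates for a string with fixed ends and an interior point damper have been obtained mainly in two ways.
\begin{enumerate}
\item By observability, as in~\cite{JTZ}, \cite{AT} and~\cite{BS}. Fourier series give a weak observability inequality for the undamped string. It is transferred to the damped string, combined with an interpolation inequality, and iterated in time.
\item By the resolvent, as in~\cite{H}, \cite{RS} and~\cite{CPSST}. The resolvent of the generator is bounded along the imaginary axis, and a quantified Tauberian theorem, such as those of~\cite{Bur} and~\cite{BD}, turns the bound into a rate.
\end{enumerate}
We show here that the logarithmic decay theorem of Hassine~\cite{H} needs neither method. For a damper located at $\xi\in(0,1)$, the displacement $u$ solves
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\ddot u(x,t)-u''(x,t)=0,& x\in(0,\xi)\cup(\xi,1),\ t>0,\\
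u(\xi^+,t)=u(\xi^-,t),& t>0,\\
u'(\xi^+,t)-u'(\xi^-,t)=\dot u(\xi,t),& t>0,\\
u(0,t)=u(1,t)=0,& t>0,\\
u(x,0)=u^0(x),\quad \dot u(x,0)=u^1(x),& x\in(0,1),
\end{array}\right.
\end{equation}
with dots for $\partial_t$ and primes for $\partial_x$.\footnote{The sign in the third line is the dissipative one. It is the sign used in~\cite{H} for the generator and the energy identity, although the transmission condition is first displayed there with the opposite sign.} Its energy is
\[
\mathcal E(t)=\frac12\int_0^1\left(|\dot u(x,t)|^2+|u'(x,t)|^2\right)\ud x .
\]

Give $X=H_0^1(0,1)\times L^2(0,1)$ the norm $\|(u,v)\|^2=\|u'\|_{L^2}^2+\|v\|_{L^2}^2$. Let $\A(u,v)=(v,u'')$, where $u''$ is computed separately on each side of $\xi$, with domain
\[
\D(\A)=\left\{(u,v)\in H_0^1(0,1)^2:\ u\in H^2\big((0,\xi)\cup(\xi,1)\big),\ u'(\xi^+)-u'(\xi^-)=v(\xi)\right\}.
\]
Integration by parts gives $\mathrm{Re}\,\langle\A(u,v),(u,v)\rangle=-|v(\xi)|^2$. It also shows that $\A(u,v)=(f,g)$ is equivalent to
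\begin{equation}\label{weak}
v=f,\qquad\int_0^1u'\phi'\,\ud x=-\int_0^1g\phi\,\ud x-f(\xi)\phi(\xi)\quad\forall\,\phi\in H_0^1(0,1),
\end{equation}
so $\A$ has a bounded inverse by the Riesz representation theorem. By the Lumer--Phillips theorem we recover the well-known fact that $\A$ generates a contraction semigroup $S(t)$. For $z=(u^0,u^1)\in\D(\A)$, the solution of~\eqref{sys} is
\[
(u,\dot u)=S(\cdot)z\in\mathrm C([0,+\infty),\D(\A))\cap\mathrm C^1([0,+\infty),X),
\]
and $\mathcal E(t)=\frac12\|S(t)z\|^2$. The velocity of the damper, $y(t)=\dot u(\xi,t)$, satisfies $\dot{\mathcal E}=-|y|^2$, whence
\begin{equation}\label{diss}
\int_0^{+\infty}|y(t)|^2\,\ud t\leq\frac12\|z\|^2 .
\end{equation}

All solutions tend to zero exactly when $\xi$ is irrational, and the rate depends on the arithmetic of $\xi$ (see~\cite{JTZ}, \cite{BS} and the references there). The positions considered in~\cite{H} form the set $\mathcal M$ of those $\xi\in(0,1)$ for which there are $K_1,K_2>0$ with
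\begin{equation}\label{M}
\left(\sin^2(\mu)+\sin^2(\xi\mu)\sin^2((1-\xi)\mu)\right)\e^{K_1\mu}\geq K_2\qquad\text{for all large }\mu .
\end{equation}

\begin{thm}[{\cite[Theorem 1.1]{H}}]\label{main}
Let $\xi\in\mathcal M$ be irrational and let $n\in\N$. There is a constant $C$, depending only on $\xi$ and $n$, such that every solution of~\eqref{sys} with $(u^0,u^1)\in\D(\A^n)$ obeys
\[
\mathcal E(t)\leq\frac{C}{(\ln(2+t))^{2n}}\,\|(u^0,u^1)\|_{\D(\A^n)}^2,\qquad\forall\,t>0 .
\]
\end{thm}

The proof in~\cite{H} combines a Carleman estimate, the explicit solution of the resolvent equation and Burq's theorem~\cite{Bur}. The Carleman estimate can now be replaced by the wavepacket criterion of Chill, Paunonen, Seifert, Stahn and Tomilov~\cite{CPSST}, who apply it to this very string. That route still needs an abstract resolvent bound for unbounded damping, followed by a Tauberian theorem. In the time domain, the closest work is that of B\'egout and Soria~\cite{BS}. They obtain explicit rates for smooth data at any irrational point, from weak observability and a generalized H\"older inequality.

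Our proof quantifies the fact that a continuous function with two incommensurable periods is constant. The periods are the round-trip times $2\xi$ and $2(1-\xi)$, and~\eqref{diss} shows that the solution has both of them up to an error $O(t^{-1/2})$.

The individual tools are classical. D'Alembert's formula is used systematically for networks of strings by D\'ager and Zuazua~\cite{DZ}, and Ammari and Sini~\cite{AS} use travelling waves to reduce a pointwise control problem to a rotation of the circle. Bounds on $\|S(t+\tau)-S(t)\|$ are in the spirit of the Katznelson--Tzafriri theorem~\cite{KT}, which Paunonen and Seifert~\cite{PS} apply to waves with time-periodic damping. The pigeonhole argument is Dirichlet's, and the passage from $n=1$ to all $n$ is a standard device (see~\cite{BD}). We do not rely on any result of these works.

Section~\ref{s2} establishes the two approximate periods, and Section~\ref{s3} deduces Theorem~\ref{main}. Appendix~\ref{app}, which the proof does not use, shows that for irrational $\xi$ the assumption~\eqref{M} is also necessary.

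\section{Periodicity estimate}\label{s2}
In this section $\xi\in(0,1)$ is arbitrary. Let $z\in\D(\A)$ and let $u$ be the corresponding solution. Put $\ell_1=\xi$ and $\ell_2=1-\xi$, and measure each piece of the string from its fixed end:
\[
w_1(x,t)=u(x,t)\quad(0\leq x\leq\ell_1),\qquad w_2(x,t)=u(1-x,t)\quad(0\leq x\leq\ell_2).
\]
By the wave equation, the continuous function $w_j'+\dot w_j$ depends only on $t+x$, and $w_j'-\dot w_j$ depends only on $t-x$. The two agree at $x=0$, because $\dot w_j(0,t)=0$. Hence there are continuous functions $f_1,f_2$ on $[0,+\infty)$ such that
\begin{equation}\label{dal}
(w_j'\pm\dot w_j)(x,t)=2f_j(t+\ell_j\pm x).
\end{equation}
The parallelogram identity then gives
\begin{equation}\label{norm}
\|S(t)z\|^2=2\sum_{j=1}^2\int_0^{2\ell_j}|f_j(t+r)|^2\,\ud r .
\end{equation}
At $x=\ell_j$ we have $\dot w_j=y$, so~\eqref{dal} reads $w_j'(\ell_j,t)=2f_j(t+2\ell_j)-y(t)=2f_j(t)+y(t)$. The third line of~\eqref{sys} says that $w_1'(\ell_1,t)+w_2'(\ell_2,t)=-y(t)$. Therefore, for $t\geq0$,
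\begin{equation}\label{rel}
f_j(t+2\ell_j)-f_j(t)=y(t)\quad(j=1,2),\qquad f_1(t)+f_2(t)=-\tfrac32\,y(t).
\end{equation}

\begin{thm}\label{per}
Let $\xi\in(0,1)$, and let $\tau=2\xi$ or $\tau=2(1-\xi)$. Then
\[
\|S(t+\tau)-S(t)\|\leq\frac{3}{\sqrt t},\qquad\forall\,t>0 .
\]
\end{thm}

\begin{proof}
Take $z\in\D(\A)$ and set $g_j=f_j(\cdot+\tau)-f_j$. By~\eqref{rel}, one of the functions $g_1,g_2$ equals $y$ and the other equals $\frac12y-\frac32y(\cdot+\tau)$. Thus $\|g_j\|_{L^2}\leq2\|y\|_{L^2}$, the norms being taken over $(0,+\infty)$.

By linearity, \eqref{norm} holds for the initial datum $\tilde z=S(\tau)z-z$ with $g_j$ in place of $f_j$. Since $\|S(s)\tilde z\|$ is non-increasing in $s$, this and~\eqref{diss} give
\[
t\,\|S(t)\tilde z\|^2\leq\int_0^{+\infty}\|S(s)\tilde z\|^2\,\ud s\leq4\sum_{j=1}^2\ell_j\|g_j\|_{L^2}^2\leq16\|y\|_{L^2}^2\leq8\|z\|^2 .
\]
As $S(t)\tilde z=(S(t+\tau)-S(t))z$ and $\D(\A)$ is dense in $X$, the estimate follows.
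\end{proof}

\section{Decay estimate}\label{s3}
Write $\dz{\rho}=\mathrm{dist}(\rho,\mathbb Z)$ and $d(N)=\min_{1\leq q\leq N}\dz{q\xi}$. Theorem~\ref{main} will come from the following bound, which holds at every irrational point.

\begin{thm}\label{gen}
Let $\xi\in(0,1)$ be irrational. For every integer $N\geq1$ and every $t>0$,
\begin{equation}\label{key}
\|S(t+2)\A^{-1}\|\leq\frac1N+\frac{3N\,\|\A^{-2}\|}{2\,d(N)\sqrt t}.
\end{equation}
\end{thm}

\begin{proof}
Consider the points $s_k=2(k\xi-\lfloor k\xi\rfloor)\in[0,2)$ for $0\leq k\leq N$. Each step $s_{k+1}-s_k$ equals $2\xi$ or $-2(1-\xi)$. Theorem~\ref{per}, applied at the time $t+\min(s_k,s_{k+1})\geq t$, gives
\begin{equation}\label{step}
\|S(t+s_{k+1})-S(t+s_k)\|\leq\frac3{\sqrt t},\qquad0\leq k<N .
\end{equation}
By the pigeonhole principle, two of these $N+1$ distinct points, say $s_i<s_j$, are at distance $h=s_j-s_i\leq2/N$. Since $h/2$ differs from $(j-i)\xi$ by an integer, we have
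\begin{equation}\label{h}
2\,d(N)\leq h\leq\frac2N .
\end{equation}
Add the inequalities~\eqref{step} between the indices $i$ and $j$, of which there are at most $N$. After multiplication by the contraction $S(2-s_i)$ we obtain
\begin{equation}\label{short}
\|S(t+2)(S(h)-\id)\|\leq\frac{3N}{\sqrt t}.
\end{equation}
For $z\in X$, Taylor's formula for the $\mathrm C^2$ function $s\mapsto S(s)\A^{-2}z$ reads
\[
h\,\A^{-1}z=(S(h)-\id)\A^{-2}z-\int_0^h(h-s)S(s)z\,\ud s .
\]
Apply $S(t+2)$, divide by $h$ and use~\eqref{short}. This gives
\[
\|S(t+2)\A^{-1}\|\leq\frac{3N\,\|\A^{-2}\|}{h\sqrt t}+\frac h2 ,
\]
and~\eqref{key} follows from~\eqref{h}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Taking $\mu=q\pi$ in~\eqref{M}, we find $\sin^4(q\pi\xi)\geq K_2\e^{-K_1\pi q}$ for all large integers $q$. Moreover $|\sin(q\pi\xi)|\leq\pi\dz{q\xi}$, and $\dz{q\xi}>0$ for every $q\geq1$ because $\xi$ is irrational. So there is $K>0$ such that
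\begin{equation}\label{dio}
\dz{q\xi}\geq\e^{-Kq}\qquad\text{for every integer }q\geq1 .
\end{equation}
Thus $d(N)\geq\e^{-KN}$. If $t\geq\e^{(2K+4)N}$, then $N/(d(N)\sqrt t)\leq N\e^{-2N}\leq1/N$, and~\eqref{key} gives
\[
\|S(t+2)\A^{-1}\|\leq\frac{1+\frac32\|\A^{-2}\|}{N}.
\]
For large $t$ we choose $N=\lfloor(\ln t)/(2K+4)\rfloor$. On the remaining bounded interval of times we use $\|S(t)\A^{-1}\|\leq\|\A^{-1}\|$. Hence, for some $C_0$ depending only on $\xi$,
\[
\|S(t)\A^{-1}\|\leq\frac{C_0}{\ln(2+t)},\qquad\forall\,t\geq0 .
\]
Now let $n\geq1$ and $z=(u^0,u^1)\in\D(\A^n)$. Since $\A^{-1}$ commutes with the semigroup and $2+t\leq(2+t/n)^n$,
\[
\sqrt{2\mathcal E(t)}=\big\|\big(S(t/n)\A^{-1}\big)^n\A^nz\big\|\leq\left(\frac{nC_0}{\ln(2+t)}\right)^n\|\A^nz\| .
\]
Squaring proves the theorem for $n\geq1$. The case $n=0$ is the contraction property.
\end{proof}

\appendix
\section{Appendix}\label{app}
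The proof above used the assumption~\eqref{M} only at the frequencies $\mu=q\pi$. We check that nothing was lost in doing so, and that the assumption cannot be weakened.

\begin{thm}
For an irrational $\xi\in(0,1)$, the following are equivalent:
\begin{itemize}
\item[i)] $\xi\in\mathcal M$;
\item[ii)] \eqref{dio} holds for some $K>0$;
\item[iii)] the estimate of Theorem~\ref{main} holds for $n=1$.
\end{itemize}
\end{thm}

\begin{proof}
Section~\ref{s3} shows that i) implies ii) and that ii) implies iii). For the converses, put $\sigma_q=|\sin(q\pi\xi)|=|\sin(q\pi(1-\xi))|$, so that $2\dz{q\xi}\leq\sigma_q\leq\pi\dz{q\xi}$.

Assume ii). Write $\mu\geq\pi$ as $q\pi+\epsilon$, where $|\epsilon|\leq\pi/2$ and $q$ is an integer with $1\leq q\leq\mu$. If $|\epsilon|\geq\sigma_q/2$, then $\sin^2(\mu)\geq\sigma_q^2/\pi^2\geq\sigma_q^4/16$. Otherwise $|\sin(\xi\mu)|$ and $|\sin((1-\xi)\mu)|$ are both at least $\sigma_q/2$. In either case the bracket in~\eqref{M} is at least $\sigma_q^4/16\geq\e^{-4K\mu}$, which gives i).

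Assume iii). Let $\omega=q\pi$ with $q\geq1$, and take $z=(\omega^{-1}\sin(\omega x),0)\in\D(\A)$. Then $\|z\|^2=1/2$ and $\|\A z\|^2=\omega^2/2$. For the corresponding solution, set
\[
a(t)=\int_0^1(\dot u+\mathrm i\omega u)\sin(\omega x)\,\ud x=\int_0^1\left(\dot u\sin(\omega x)+\mathrm iu'\cos(\omega x)\right)\ud x .
\]
We have $|a(0)|=1/2$, and $|a(t)|\leq\|S(t)z\|$ by the Cauchy--Schwarz inequality. Using~\eqref{weak} with $(f,g)=(\dot u,\ddot u)$ and $\phi=\sin(\omega x)$, we find $\dot a=\mathrm i\omega a-\sin(\omega\xi)\,y$. By~\eqref{diss} it follows that
\[
\|S(t)z\|\geq\frac12-\sigma_q\int_0^t|y(s)|\,\ud s\geq\frac{1-\sigma_q\sqrt t}{2}.
\]
At $t=1/(4\sigma_q^2)$ the right-hand side equals $1/4$. So iii) forces $\ln\big(2+1/(4\sigma_q^2)\big)\leq C'q$ with $C'$ independent of $q$, and this gives ii).
\end{proof}

The bound~\eqref{key} is not sharp in the polynomial regime. If $\xi$ has bounded partial quotients, then $d(N)\geq c/N$, and~\eqref{key} gives $\mathcal E(t)=O(t^{-1/3})$ for data in $\D(\A)$. Faster rates are known for such points (see~\cite{JTZ} and~\cite{CPSST}).

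\end{document}
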